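# Prox-Regularity of Composite Functions with Unbounded Multipliers

Claude

*Autonomous unpublished manuscript*

Poliquin and Rockafellar proved that $f=g\circ F$, with $F$ of class $\mathcal C^2$, is prox-regular when the basic constraint qualification holds and $g$ is prox-regular for every multiplier. We replace the constraint qualification by a condition on *singular sequences*: unbounded sequences of approximate multipliers along which metric subregularity fails. If there are none, prox-regularity of $g$ for the multipliers suffices. If there are some, the conclusion persists at regular subgradients, provided that $g$ is primal-lower-nice and an augmented Lagrangian curvature stays bounded below along them. Neither multipliers nor a linear error bound need exist. For such $g$ and such subgradients, the curvature condition is necessary and sufficient for uniform prox-regularity of the quadratic penalty functions. We also show that, when the Jacobian of $F$ is not injective, no criterion using only the value and Jacobian of $F$ at the point can improve on the original theorem.

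*Keywords:* Prox-regular, chain rule, constraint qualification, metric subregularity, pln, penalty function, mountain pass

*2020 Mathematics Subject Classification:* Primary 49J52, 49J53; Secondary 90C30

## 1. Introduction

For a proper l.s.c. function $f$ on $\mathbb R^n$, we write $\hat\partial f$, $\partial f$ and $\partial^\infty f$ for the regular, limiting and horizon subdifferentials [17]. Every $v\in\partial f(x)$ is a limit of proximal subgradients at points $x_k\to x$ with $f(x_k)\to f(x)$ [17, Cor. 8.47].

**Definition 1.1.** Let $\bar v\in\partial f(\bar x)$. One calls $f$ *prox-regular at $\bar x$ for $\bar v$* if, for some $\epsilon,r>0$,
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac r2|x'-x|^2$$
whenever $v\in\partial f(x)$ and the numbers $|x-\bar x|$, $|x'-\bar x|$, $|f(x)-f(\bar x)|$, $|v-\bar v|$ are less than $\epsilon$.

A closed set $C$ is prox-regular at $\bar x$ if its indicator $\delta_C$ is prox-regular there for every normal vector. By scaling, it is enough to check $\bar v=0$. The property then amounts to the existence of $c$ with
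$$\langle v,x'-x\rangle\le \tfrac c2|v|\,|x'-x|^2\quad\text{for } x,x'\in C \text{ near }\bar x,\ v\in N_C(x).\tag{1}$$

The basic chain rule for $f=g\circ F$ is due to Poliquin and Rockafellar [15] and is recalled as Theorem 2.1. Hare and Planiden [7] made its constants explicit. The recent stability theory of Benko and Rockafellar [4] works under the same constraint qualification. Mohammadi, Mordukhovich and Sarabi [11] weakened the qualification to metric subregularity when $g$ is convex and piecewise linear-quadratic. For sets, also in Hilbert spaces, preservation results under openness or subregularity conditions are given in [1] and [12]. Conditions of these kinds provide bounded multipliers, which in turn control the curvature contributed by $F$.

Our aim is a chain rule that survives when the multipliers are unbounded or absent. Section 2 introduces the sequences of approximate multipliers produced by quadratic penalization. This device is classical [9]. Related sequences underlie the sequential optimality conditions of [2] and [10], the former being of second order.

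In Section 3 we prove the chain rule, which contains the theorem of [15] and covers metric subregularity. When there are no singular sequences, the proof is a refinement of the compactness argument in [15]. The main contribution is the other case, where we assume that $g$ is primal-lower-nice (pln) and that $\bar v$ is a regular subgradient. There a pointwise bound on curvature has to be turned into the two-point inequality of Definition 1.1.

Phat and Rockafellar [13] pass from pointwise curvature bounds to convexity for locally Lipschitz or hypoconvex functions, assuming the bound at all subgradients. Our bound is available only where the gradient of the penalty function is near $\bar v$, so it cannot be integrated along segments. We use a mountain pass argument instead. Section 3 ends with rules for sums and for sets.

Section 4 shows that neither the curvature bound nor the pln assumption can be deleted. It also proves a converse to the theorem of [15] for noninjective Jacobians. We do not claim that our conditions are necessary for the prox-regularity of an individual composite function.

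## 2. Penalty sequences and penalty functions

From now on, $g:\mathbb R^m\to\overline{\mathbb R}$ is proper and l.s.c., $F:\mathbb R^n\to\mathbb R^m$ is of class $\mathcal C^2$, $f=g\circ F$, $\bar x\in\operatorname{dom}f$ and $\bar u=F(\bar x)$. A *multiplier* for $\bar v$ is a vector $y\in\partial g(\bar u)$ with $\nabla F(\bar x)^*y=\bar v$.

**Theorem 2.1 ([15, Thm. 3.1]).** *Let $\bar v\in\partial f(\bar x)$. If*
$$\partial^\infty g(\bar u)\cap\ker\nabla F(\bar x)^*=\{0\}\tag{2}$$
*and $g$ is prox-regular at $\bar u$ for every multiplier, then $f$ is prox-regular at $\bar x$ for $\bar v$.*

**Definition 2.2.** A *penalty point* is a quadruple $p=(x,u,y,\lambda)$ with
$$\lambda>0,\qquad y\in\partial g(u),\qquad F(x)=u+\lambda y.$$
We put $v(p)=\nabla F(x)^*y$ and $\omega(p)=\operatorname{dist}\big((x,g(u)),\operatorname{epi}f\big)$. A *penalty sequence* for $(\bar x,\bar v)$ is a sequence of penalty points $p_k=(x_k,u_k,y_k,\lambda_k)$ with
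$$x_k\to\bar x,\quad v(p_k)\to\bar v,\quad g(u_k)\to f(\bar x),\quad \lambda_k\to0,\quad\lambda_k|y_k|^2\to0.$$
It is *singular* if $|y_k|\to\infty$ and $\omega(p_k)/|F(x_k)-u_k|\to\infty$.

Along a penalty sequence, $\lambda_k|y_k|\to0$ and $u_k\to\bar u$. If $y_k$ converges, its limit is a multiplier, which we call *attainable*.

Each of the following conditions rules out singular sequences.

- The qualification (2). Indeed, a cluster point of $y_k/|y_k|$ would violate it.
- Metric subregularity of the epigraphical system: for some $\mu$ and all $(x,\alpha)$ near $(\bar x,f(\bar x))$,
$$\operatorname{dist}\big((x,\alpha),\operatorname{epi}f\big)\le\mu\operatorname{dist}\big((F(x),\alpha),\operatorname{epi}g\big).\tag{3}$$
This gives $\omega(p_k)\le\mu|F(x_k)-u_k|$ for large $k$.
- The local bound $\operatorname{dist}(x,\operatorname{dom}f)\le\mu\operatorname{dist}(F(x),\operatorname{dom}g)$ used in [11], when $g$ is Lipschitz near $\bar u$ relative to its domain. In that case there are $x_k'\in\operatorname{dom}f$ for which $|x_k'-x_k|$, and hence $|f(x_k')-g(u_k)|$, is $O(|F(x_k)-u_k|)$.

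Recall the second subderivative
$$d^2g(u|y)(z)=\liminf_{t\searrow0,\ z'\to z}\frac{g(u+tz')-g(u)-t\langle y,z'\rangle}{t^2/2}.$$
We define the *curvature* at a penalty point by
$$\kappa(p)=\inf_{|w|=1,\ z\in\mathbb R^m}\Big\{\langle y,\nabla^2F(x)[w,w]\rangle+d^2g(u|y)(z)+\frac1\lambda|\nabla F(x)w-z|^2\Big\}.\tag{4}$$

**Lemma 2.3.** *If $v$ is a proximal subgradient of $f$ at $x$, there is a penalty sequence for $(x,v)$ with $\lambda_k|y_k|^2\le2(|v|+2)\,\omega(p_k)$.*

**Proof.** Let $q(x')=-\langle v,x'-x\rangle+M|x'-x|^2$. Choose $M$ and a closed ball $X$ centered at $x$ so that $x$ is the only minimizer of $f+q$ on $X$ and $|\nabla q|\le|v|+1$ on $X$. Let $W$ be a closed ball with $F(X)\subset\operatorname{int}W$. For $\lambda_k=1/k$, let $(x_k,u_k)$ minimize
$$g(u)+\frac1{2\lambda_k}|F(x')-u|^2+q(x')\quad\text{over }(x',u)\in X\times W,$$
and put $y_k=(F(x_k)-u_k)/\lambda_k$.

The minimum is at most $f(x)$, and $g$ is bounded below on $W$, so $F(x_k)-u_k\to0$. By lower semicontinuity, every cluster point of $x_k$ minimizes $f+q$ on $X$. Thus $x_k\to x$ and $\liminf g(u_k)\ge f(x)$. It follows that $g(u_k)\to f(x)$ and $\lambda_k|y_k|^2\to0$. For large $k$ the minimizer is interior, so $y_k\in\partial g(u_k)$ and $\nabla F(x_k)^*y_k=-\nabla q(x_k)\to v$.

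Let $(x_k',\alpha_k)$ be a point of $\operatorname{epi}f$ nearest to $(x_k,g(u_k))$. Since $\omega(p_k)\to0$, we eventually have $x_k'\in X$. Comparison with $(x_k',F(x_k'))$ gives
$$\tfrac12\lambda_k|y_k|^2\le\alpha_k-g(u_k)+q(x_k')-q(x_k)\le(|v|+2)\,\omega(p_k).$$
Discarding finitely many terms finishes the proof. □

To handle unbounded multipliers we use a localized form of Poliquin's pln property [14].

**Definition 2.4.** The function $g$ is *attentively pln* at $\bar u$ if there are $c,\epsilon_0>0$ such that
$$g(u')\ge g(u)+\langle y,u'-u\rangle-\frac c2(1+|y|)|u'-u|^2\tag{5}$$
whenever $y\in\partial g(u)$, both $u$ and $u'$ lie in the closed ball $U$ of radius $\epsilon_0$ about $\bar u$, and $g(u),g(u')<g(\bar u)+\epsilon_0$.

This class contains the pln functions, in particular convex functions, strongly amenable functions and indicators of prox-regular sets.

For such $g$, normalize so that $\bar x=0$, $\bar u=0$ and $g(0)=0$, and decrease $\epsilon_0$ so that $g\ge-1$ on $U$. The *penalty functions* are
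$$\varphi_\lambda(x)=\min_{u\in U}\Big\{g(u)+\frac1{2\lambda}|F(x)-u|^2\Big\},\qquad\lambda>0.\tag{6}$$
They are finite and jointly continuous in $(x,\lambda)$, they are nonincreasing in $\lambda$, and $\varphi_\lambda(x)\nearrow f(x)$ as $\lambda\searrow0$ when $F(x)\in U$ [17, Thm. 1.25].

Call a penalty point *small* if
$$|u|<\epsilon_0,\qquad g(u)+\tfrac\lambda2|y|^2<\epsilon_0,\qquad c\lambda(1+|y|)<\tfrac12.$$
The terms of a penalty sequence for $(\bar x,\bar v)$ are eventually small.

**Lemma 2.5.** *Let $g$ be attentively pln at $\bar u$, with the above normalization.*

(a) *If $p=(x,u,y,\lambda)$ is small, then $u$ is the unique minimizer in* (6), *the function $\varphi_\lambda$ is $\mathcal C^1$ near $x$ with $\nabla\varphi_\lambda(x)=v(p)$, and*
$$\kappa(p)=\liminf_{x'\to x,\ x'\ne x}\frac{\varphi_\lambda(x')-\varphi_\lambda(x)-\langle v(p),x'-x\rangle}{|x'-x|^2/2},\tag{7}$$
$$\kappa(p)\ge-|y|\,\|\nabla^2F(x)\|-2c(1+|y|)\,\|\nabla F(x)\|^2.\tag{8}$$

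(b) *There is $\eta_0\in(0,\epsilon_0)$ such that, whenever $|x|$, $\lambda$ and $\varphi_\lambda(x)$ are at most $\eta_0$, the pair $(x,\lambda)$ belongs to a small penalty point.*

**Proof.** (a) If $u'\in U$ and $g(u')<\epsilon_0$, the objective in (6) at $u'$ exceeds its value at $u$ by
$$g(u')-g(u)-\langle y,u'-u\rangle+\frac{|u'-u|^2}{2\lambda}\ge\frac{|u'-u|^2}{4\lambda}.$$
Points with $g(u')\ge\epsilon_0$ also give a larger value. So $u$ is the unique minimizer.

By compactness, all minimizers $u'$ for $x'$ near $x$ are near $u$. With $y'=(F(x')-u')/\lambda$ they give small penalty points. They are therefore unique and depend continuously on $x'$. The difference $\varphi_\lambda(x')-\varphi_\lambda(x)$ lies between the corresponding increments of $|F(\cdot)-u'|^2/2\lambda$ and $|F(\cdot)-u|^2/2\lambda$. This gives the gradient formula and continuous differentiability.

For $t>0$ and $|w|=1$, the quotient in (7) at $x'=x+tw$ is the minimum, over $z$ with $u+tz\in U$, of
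$$\frac{g(u+tz)-g(u)-t\langle y,z\rangle}{t^2/2}+\frac{\langle y,F(x')-F(x)-t\nabla F(x)w\rangle}{t^2/2}+\frac1\lambda\Big|\frac{F(x')-F(x)}t-z\Big|^2 .$$
Sequences realizing $d^2g(u|y)(z)$ show that the lower limit in (7) is at most $\kappa(p)$.

Conversely, take $t_j\searrow0$ and $w_j\to w$ realizing the lower limit, with minimizers $z_j$. By (5), the first term is eventually at least $-|z_j|^2/2\lambda$. The sum is bounded above by its value at $z=0$, which stays bounded. Hence $z_j$ is bounded, and passing to a cluster point proves (7).

Finally, put $a=c(1+|y|)$. Then $d^2g(u|y)(z)\ge-a|z|^2$ by (5), since $g(u)<\epsilon_0$. Also $1/\lambda>2a$ and $|z|^2\le2|\nabla F(x)w|^2+2|\nabla F(x)w-z|^2$. This proves (8).

(b) Let $u$ be a minimizer in (6) and $y=(F(x)-u)/\lambda$. Then $g(u)+\frac\lambda2|y|^2\le\eta_0$ and
$$\lambda^2|y|^2=|F(x)-u|^2\le2\eta_0(1+\eta_0).$$
For small $\eta_0$ the three required inequalities follow, and $y\in\partial g(u)$ because $u\in\operatorname{int}U$. □

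The last lemma is a parametric form of the finite-dimensional mountain pass principle. For the use of that principle to prove uniqueness, see Katriel [8].

**Lemma 2.6.** *Let $B\subset\mathbb R^n$ be a closed ball. Let $\Theta_t(x)$ be continuous on $[0,1]\times B$ and strictly decreasing in $t$, and put $K_t=\{x\in B\mid\Theta_t(x)\le0\}$. Suppose that for each $t$:*

- *$K_t\subset\operatorname{int}B$, and $\Theta_t$ is $\mathcal C^1$ near $K_t$;*
- *every critical point of $\Theta_t$ in $K_t$ is a strict local minimizer.*

*If two points of $K_0$ lie in one connected component of $K_1$, then they lie in one connected component of $K_0$.*

**Proof.** Let the points be $x_0\ne x_1$. Let $T$ be the set of $t$ for which they lie in one component $Z_t$ of $K_t$, and let $\tau=\inf T$. The sets $Z_t$ are nested, compact and connected. Their intersection $Z$ is therefore connected. It contains $x_0,x_1$ and lies in $K_\tau$. We must show that $\tau=0$.

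Suppose $\tau>0$. Then $x_0$ and $x_1$ belong to the open set $O=\{x\in B\mid\Theta_\tau(x)<0\}$. We claim that each $z\in Z$ lies in $\operatorname{cl}O$ and has an open neighborhood $V$ with $V\cap O$ connected. This is clear if $z\in O$. Otherwise $\Theta_\tau(z)=0$. Since $Z$ has no isolated points, $z$ is not a strict local minimizer, so $\nabla\Theta_\tau(z)\ne0$. Then $\Theta_\tau$ is a coordinate in a $\mathcal C^1$ chart at $z$, and a coordinate cube serves as $V$.

Thus each $z\in Z$ lies in the closure of exactly one component of $O$, and this component is a locally constant function of $z$. It is consequently constant on $Z$. So $x_0$ and $x_1$ are joined by a path in $O$. By compactness the path lies in $K_t$ for some $t<\tau$, a contradiction. □

## 3. Calculus with unbounded multipliers

**Theorem 3.1.** *Let $f=g\circ F$, with $g$ proper and l.s.c. and $F$ of class $\mathcal C^2$. Let $\bar v\in\partial f(\bar x)$, and suppose that $g$ is prox-regular at $\bar u=F(\bar x)$ for every attainable multiplier. If singular sequences for $(\bar x,\bar v)$ exist, suppose also that $\bar v\in\hat\partial f(\bar x)$, that $g$ is attentively pln at $\bar u$, and that*
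$$\liminf_{k\to\infty}\kappa(p_k)>-\infty\quad\text{for every singular sequence }(p_k).\tag{9}$$
*Then $f$ is prox-regular at $\bar x$ for $\bar v$.*

Under (2) or (3) there are no singular sequences, so Theorem 2.1 is a special case. The requirement $\bar v\in\hat\partial f(\bar x)$ loses nothing, because the conclusion implies it.

**Proof.** If singular sequences exist, the result follows from parts (a) and (c) of Theorem 3.2, proved independently below.

Suppose that there are none and that the conclusion fails. For each $k$, Definition 1.1 is then violated with $\epsilon=1/k$ and $r=2k$. All the inequalities expressing this are strict, so we may take the subgradient to be proximal and then apply Lemma 2.3. We obtain a penalty sequence $(p_k)$ for $(\bar x,\bar v)$ and points $x_k'\to\bar x$ with
$$f(x_k')<g(u_k)+\langle v(p_k),x_k'-x_k\rangle-k|x_k'-x_k|^2\tag{10}$$
and
$$|y_k|\,|F(x_k)-u_k|\le2(|\bar v|+3)\,\omega(p_k).$$
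By the last inequality, a subsequence with $|y_k|\to\infty$ would be singular. We may therefore assume that $y_k$ converges to an attainable multiplier $y$.

Let $r$ be a constant for the prox-regularity of $g$ at $\bar u$ for $y$, and put $h_k=F(x_k')-F(x_k)$. For large $k$ we have $r\lambda_k\le1$, and so
$$\begin{aligned}f(x_k')&\ge g(u_k)+\langle y_k,\lambda_ky_k+h_k\rangle-\tfrac r2|\lambda_ky_k+h_k|^2\\&\ge g(u_k)+\langle y_k,h_k\rangle-r|h_k|^2\\&\ge g(u_k)+\langle v(p_k),x_k'-x_k\rangle-M|x_k'-x_k|^2.\end{aligned}$$
Here $M$ is independent of $k$, because $F$ is $\mathcal C^2$ and $y_k$ is bounded. This contradicts (10). □

The next theorem treats the singular case and identifies exactly what (9) measures.

**Theorem 3.2.** *Suppose that $g$ is attentively pln at $\bar u$ and $\bar v\in\hat\partial f(\bar x)$. Let $\sigma\in[-\infty,\infty]$ be the infimum of $\liminf\kappa(p_k)$ over all penalty sequences for $(\bar x,\bar v)$.*

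(a) *Condition* (9) *holds if and only if $\sigma>-\infty$.*

(b) *For each real $s<\sigma$ there is $\delta>0$ such that*
$$\varphi_\lambda(x')\ge\varphi_\lambda(x)+\langle\nabla\varphi_\lambda(x),x'-x\rangle+\frac s2|x'-x|^2\tag{11}$$
*whenever $\lambda$, $|x-\bar x|$, $|x'-\bar x|$, $\varphi_\lambda(x)-f(\bar x)$ and $|\nabla\varphi_\lambda(x)-\bar v|$ are less than $\delta$. No such $\delta$ exists for $s>\sigma$.*

(c) *For each real $s<\sigma$ there is $\delta>0$ such that*
$$f(x')\ge f(x)+\langle v,x'-x\rangle+\frac s2|x'-x|^2\tag{12}$$
*whenever $v\in\partial f(x)$ and $|x-\bar x|$, $|x'-\bar x|$, $f(x)-f(\bar x)$, $|v-\bar v|$ are less than $\delta$.*

**Proof.** We use the normalization of Section 2.

(a) Clearly $\sigma>-\infty$ implies (9). If $\sigma=-\infty$, a diagonal choice gives a penalty sequence with $\kappa(p_k)\to-\infty$. By (8), $|y_k|\to\infty$. We show that this sequence is singular.

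Put $t_k=\lambda_k|y_k|\to0$, and suppose that $\omega(p_k)\le Mt_k$ along a subsequence. Then there are $x_k'$ with $|x_k'-x_k|\le Mt_k$ and $g(F(x_k'))\le g(u_k)+Mt_k$. Moreover
$$F(x_k')-u_k=\lambda_ky_k+\nabla F(x_k)(x_k'-x_k)+O(t_k^2),$$
and this vector has norm $O(t_k)$. Hence (5) gives
$$Mt_k\ge t_k|y_k|-Mt_k|v(p_k)|-O\big((1+|y_k|)t_k^2\big).$$
Dividing by $t_k|y_k|$ and passing to the limit yields $0\ge1$. So the sequence is singular and (9) fails.

(b) If (11) holds for some $\delta$, then (7) gives $\kappa(p_k)\ge s$ eventually along every penalty sequence, so $s\le\sigma$. Now fix $s<\sigma$.

*Step 1: a region of controlled curvature.* There is $\eta\in(0,\eta_0]$ such that the small penalty point $p$ belonging to $(x,\lambda)$ satisfies
$$\kappa(p)>s\quad\text{whenever}\quad\max\{|x|,\ \lambda,\ \varphi_\lambda(x),\ |\nabla\varphi_\lambda(x)-\bar v|\}\le\eta.\tag{13}$$
Otherwise, take counterexamples $p_k$ for a sequence of values $\eta\to0$. The estimate in the proof of Lemma 2.5(b) gives $u_k\to0$, so $\liminf g(u_k)\ge0$. Since also
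$$\limsup\big(g(u_k)+\tfrac12\lambda_k|y_k|^2\big)\le0,$$
the $p_k$ form a penalty sequence. It has $\kappa(p_k)\le s<\sigma$, which is impossible.

*Step 2: a barrier.* Put $\ell(x)=\langle\bar v,x\rangle+\frac s2|x|^2$. Since $\bar v\in\hat\partial f(0)$, we can choose $0<\rho\le\min\{1,\eta\}$ such that on $B=\{x\mid|x|\le\rho\}$,
$$F(x)\in\operatorname{int}U,\quad|\ell(x)|\le\frac\eta4,\quad|\nabla\ell(x)-\bar v|\le\frac\eta4,\quad f(x)-\ell(x)\ge-\frac\eta{32}|x|.$$
Let
$$\gamma=\frac{\eta\rho}{32},\qquad\beta(x)=\frac\eta{2\rho}\big(\max\{0,|x|-\rho/2\}\big)^2.$$
The function $\beta$ is convex and $\mathcal C^1$. It satisfies $|\nabla\beta|\le\eta/2$ on $B$ and equals $4\gamma$ on the sphere $|x|=\rho$. Thus $f-\ell+\beta\ge3\gamma$ on that sphere. By monotone convergence of the continuous functions $\varphi_\lambda$ and compactness, there is $\lambda_1\in(0,\eta)$ with
$$\varphi_\lambda(x)-\ell(x)+\beta(x)>2\gamma\quad\text{for }|x|=\rho,\ 0<\lambda\le\lambda_1.$$

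Choose $0<\delta<\min\{\rho/2,\lambda_1,\gamma\}$ with two properties. First, $\varphi_{\lambda_1}(x)-\ell(x)<\gamma/2$ for $|x|<\delta$; this is possible because $\varphi_{\lambda_1}(0)\le0$. Second, whenever $|x_0|<\delta$ and $|v_0-\bar v|<\delta$, the function
$$\ell_0(x)=\langle v_0,x-x_0\rangle+\tfrac s2|x-x_0|^2$$
satisfies $|\ell_0-\ell|\le\gamma/2$ and $|\nabla\ell_0-\nabla\ell|\le\eta/4$ on $B$.

For any such $\ell_0$ and $0<\lambda\le\lambda_1$, put $\Phi_\lambda=\varphi_\lambda-\ell_0+\beta$. Then:

(i) $\Phi_\lambda(x)>\gamma$ for $|x|=\rho$.

(ii) $\Phi_{\lambda_1}(x)<\gamma$ for $|x|<\delta$.

(iii) If $x\in B$ and $\Phi_\lambda(x)\le\gamma$, then $\Phi_\lambda$ is $\mathcal C^1$ near $x$. If in addition $\nabla\Phi_\lambda(x)=0$, then $x$ is a strict local minimizer.

The first two assertions follow from the choices just made. In (iii) we have
$$\varphi_\lambda(x)\le\gamma+\ell_0(x)\le\tfrac32\gamma+\tfrac14\eta\le\eta,$$
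so Lemma 2.5 gives smoothness. At a critical point,
$$|\nabla\varphi_\lambda(x)-\bar v|\le|\nabla\ell_0(x)-\bar v|+|\nabla\beta(x)|\le\eta.$$
By (13), the lower limit in (7) exceeds $s$. Since $\nabla^2\ell_0=sI$ and $\beta$ is convex, $x$ is a strict local minimizer of $\Phi_\lambda$.

*Step 3: deformation of the penalty parameter.* Suppose that $\lambda_0$, $x_0$, $x_1$ satisfy the conditions imposed on $\lambda$, $x$, $x'$ in (b). Take $v_0=\nabla\varphi_{\lambda_0}(x_0)$ in Step 2. Then $x_0$ is a critical point of $\Phi_{\lambda_0}$ with value $\gamma_0=\varphi_{\lambda_0}(x_0)<\gamma$. Define
$$\Theta_t=\Phi_{(1-t)\lambda_0+t\lambda_1}-(1-t)\gamma_0-t\gamma,\qquad0\le t\le1.$$
This family is continuous and strictly decreasing in $t$. By (i) and (iii), it satisfies the hypotheses of Lemma 2.6.

If (11) failed, then $x_1\ne x_0$ and $\Phi_{\lambda_0}(x_1)<\gamma_0$, because $\beta$ vanishes at both points. Both points would lie in $K_0$. By (ii), the segment joining them lies in $K_1$, so they would lie in one component of $K_0$. But $x_0$ is isolated in $K_0$ by (iii). This contradiction proves (b).

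(c) Take the $\delta$ just constructed. First let $v$ be a proximal subgradient at $x$, and take the penalty sequence for $(x,v)$ from Lemma 2.3. Its terms are eventually small, since $F(x)\in\operatorname{int}U$ and $f(x)<\delta<\epsilon_0$. Lemma 2.5 gives $\varphi_{\lambda_k}(x_k)\to f(x)$ and $\nabla\varphi_{\lambda_k}(x_k)\to v$.

Thus (11) applies at $x_k$ for large $k$. Since $f(x')\ge\varphi_{\lambda_k}(x')$, we obtain (12) in the limit. Approximation by proximal subgradients extends (12) to all the stated $v\in\partial f(x)$. □

In the terminology of [4], part (c) says that the convexity modulus of $f$ at $\bar x$ for $\bar v$ is at least $\sigma$. In particular, $\sigma>0$ gives variational strong convexity.

As in [15], the choice $F(x)=(x,x)$ turns the chain rule into a sum rule. In the following instance the curvature of one summand offsets that of the other, and no transversality is assumed. For sets, compensation of this kind is familiar from Federer [5] and Vial [18].

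**Corollary 3.3.** *Let $f_1,f_2$ be proper, l.s.c. and attentively pln at $\bar x\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$. Suppose there are real numbers $a_1,a_2,b$ with $a_1+a_2\ge0$ such that*
$$d^2f_i(u|y)(z)\ge(a_i|y|-b)|z|^2$$
*for all $z$ and all $y\in\partial f_i(u)$ with $(u,f_i(u))$ near $(\bar x,f_i(\bar x))$. Then $f_1+f_2$ is prox-regular at $\bar x$ for each of its regular subgradients.*

**Proof.** Let $g(u^1,u^2)=f_1(u^1)+f_2(u^2)$ and $F(x)=(x,x)$. We have $\partial g=\partial f_1\times\partial f_2$ [17, Prop. 10.5]. By lower semicontinuity, $u\to\bar u$ and $\limsup g(u)\le g(\bar u)$ force $f_i(u^i)\to f_i(\bar x)$. Hence $g$ is attentively pln at $\bar u$.

Along a penalty sequence put $\alpha_k^i=a_i|y_k^i|-b$. Both $\lambda_k\alpha_k^i$ and $\lambda_k(\alpha_k^i)^2$ tend to $0$. Minimizing over $z$ in (4) gives, for large $k$,
$$\kappa(p_k)\ge\sum_{i=1}^2\frac{\alpha_k^i}{1+\lambda_k\alpha_k^i}=\alpha_k^1+\alpha_k^2-o(1)\ge-|a_2|\,|y_k^1+y_k^2|-2b-o(1).$$
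Since $y_k^1+y_k^2\to\bar v$, we have $\sigma\ge-|a_2||\bar v|-2b$. Apply Theorem 3.2(c). □

For constraint sets, (9) follows from a differential inequality. If $D$ is prox-regular at $\bar u$, its squared distance function $d_D^2$ has a Lipschitz gradient near $\bar u$ [16, Thm. 1.3]. The Hessian below therefore exists almost everywhere near $\bar x$.

**Corollary 3.4.** *Let $\bar x\in C=F^{-1}(D)$, where $F$ is $\mathcal C^2$ and $D$ is closed and prox-regular at $F(\bar x)$. Put $P(x)=\frac12d_D(F(x))^2$. If, for some $r\ge0$,*
$$\nabla^2P(x)\succeq-r|\nabla P(x)|\,I\quad\text{for almost all }x\text{ near }\bar x,\tag{14}$$
*then $C$ is prox-regular at $\bar x$.*

*In particular, for $h$ of class $\mathcal C^2$, the set $\{h\le0\}$ is prox-regular at its point $\bar x$ if $\nabla^2h(x)\succeq-r|\nabla h(x)|I$ at all nearby $x$ with $h(x)>0$.*

**Proof.** By (1), $g=\delta_D$ is attentively pln. Near $\bar x$ we have $\varphi_\lambda=P/\lambda$ for all $\lambda$. If $x$ is near $\bar x$ and $\theta>r|\nabla P(x)|$, then near $x$ the function $P+\frac\theta2|\cdot|^2$ has a Lipschitz gradient and an almost everywhere positive semidefinite Hessian. It is therefore convex near $x$.

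By (7), $\kappa(p)\ge-r|v(p)|$ at small penalty points with $x$ near $\bar x$. Theorem 3.2 applies with the regular normal $\bar v=0$, and this gives prox-regularity of $C$.

For the last assertion take $D=(-\infty,0]$. Where $h>0$ we have $\nabla P=h\nabla h$ and $\nabla^2P\succeq h\nabla^2h$. At all other points $P$ is minimal, so its Hessian is positive semidefinite wherever it exists. □

For sublevel sets at regular values, prox-regularity is classical [3]. In Corollary 3.4 the gradient may vanish to high order.

**Example 3.5.** Let $q$ and $q_1\ge\dots\ge q_n$ be positive even integers, and let
$$C=\{(x,t)\in\mathbb R^n\times\mathbb R\mid h(x,t)\le0\},\qquad h(x,t)=\sum_{i=1}^nx_i^{q_i}-t^q.$$
Then $C$ is prox-regular at $0$ exactly when $q\ge2q_1$, and Corollary 3.4 detects every such case.

Indeed, suppose $q\ge2q_1$, $h(x,t)>0$ and $|t|\le1$. Some $i$ has $x_i^{q_i}>t^q/n$, so
$$|\nabla h|\ge n^{-1}|t|^{q-q/q_i}\ge n^{-1}t^{q-2}.$$
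Since $\nabla^2h\succeq-q(q-1)t^{q-2}I$, the corollary applies.

If $q<2q_1$, take $z^\pm=(t^{q/q_1},0,\dots,0,\pm t)\in C$ and the normal $v=\nabla h(z^+)$. As $t\searrow0$,
$$\langle v,z^--z^+\rangle=2qt^q,\qquad |v|\,|z^--z^+|^2=o(t^q),$$
so (1) fails.

In the prox-regular cases, $|x_1|\le t^2$ on $C$ near $0$. Hence the first coordinate vector $e_1$ is normal to $C$ at $0$. It has no multiplier, because $\nabla h(0)=0$. Moreover $d_C(\tau e_1)/\tau\to1$ as $\tau\searrow0$, while $h(\tau e_1)=\tau^{q_1}$. Thus (2) and (3) fail, as does every Hölder error bound with exponent greater than $1/q_1$.

## 4. Sharpness of the hypotheses

**Example 4.1.** Even for convex $g$, condition (9) cannot be deleted, nor replaced by a Hölder error bound with any fixed exponent below $1$. For an integer $N\ge1$, let
$$F(a,b,t)=(t^2a-b^2,\ a-t^{2N}),\qquad g=\delta_{\mathbb R_-^2},\qquad C=F^{-1}(\mathbb R^2_-).$$
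Let $\theta=\max\{0,F_1,F_2\}\le1$, and let $d$ be the least decrease in $a$ that restores feasibility. If $d>\theta^{N/(N+1)}$, then $d>\theta$, so $t\ne0$ and $d=a-b^2/t^2$. Hence $t^2d\le\theta$ and
$$d\le a\le\theta+t^{2N}\le\theta+(\theta/d)^N\le2\theta^{N/(N+1)}.$$
Thus $d_C\le2\theta^{N/(N+1)}$ near $0$.

However, $(1,0,0)$ is normal to $C$ at $(0,0,t)$ for $t\ne0$, and $(b^2/t^2,b,t)\in C$ for small $b$. Letting $b\to0$ in (1) forces $c\ge2/t^2$. So $\delta_C$ is not prox-regular at $0$ for its regular subgradient $0$.

**Example 4.2.** The pln assumption cannot be deleted either. Let $F(x)=x^3$. Let $g(u)=2u^{1/3}$ on $\{0,1,\frac12,\frac13,\dots\}$ and $g=\infty$ elsewhere. Then $f(x)=2x$ on its domain, and $\bar v=1\in\hat\partial f(0)$. There are no multipliers.

Along any penalty sequence, $3x_k^2y_k\to1$, so eventually $y_k>0$ and $x_k^3=u_k+\lambda_ky_k>0$. For every $y$, each point of $\operatorname{dom}g$ locally minimizes $u\mapsto g(u)-yu$. Hence $d^2g\ge0$ and $\kappa(p_k)\ge6x_ky_k>0$, so (9) holds. But $1\in\partial f(x)$ at each isolated point $x$ of $\operatorname{dom}f$, and Definition 1.1 fails with $x'=0$.

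Theorem 3.1 uses the behavior of $F$ at points other than $\bar x$. Our last result shows that, when $\nabla F(\bar x)$ is not injective, the value and Jacobian at $\bar x$ cannot support any improvement of Theorem 2.1. Perturbations preserving the data at a point are used in a similar spirit by Gfrerer [6] for metric subregularity.

**Theorem 4.3.** *Let $g$ be proper, l.s.c. and finite at $\bar u$. Let $A$ be an $m\times n$ matrix with $\ker A\ne\{0\}$, and let $\bar x,\bar v\in\mathbb R^n$. The following are equivalent.*

(a) *One has $\partial^\infty g(\bar u)\cap\ker A^*=\{0\}$, and $g$ is prox-regular at $\bar u$ for every $y\in\partial g(\bar u)$ with $A^*y=\bar v$.*

(b) *For every $\mathcal C^2$ mapping $F$ with $F(\bar x)=\bar u$, $\nabla F(\bar x)=A$ and $\bar v\in\partial(g\circ F)(\bar x)$, the function $g\circ F$ is prox-regular at $\bar x$ for $\bar v$.*

*If* (a) *fails, then* (b) *fails for a $\mathcal C^\infty$ mapping whose derivatives of order two and higher vanish at $\bar x$.*

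**Proof.** Theorem 2.1 shows that (a) implies (b). Suppose (a) fails, and normalize so that $\bar x=0$, $\bar u=0$, $g(0)=0$. Take a unit vector $e\in\ker A$ with $\langle\bar v,e\rangle\ge0$.

We first find polynomial mappings $Q_k:\mathbb R^n\to\mathbb R^m$ of degree at most two with coefficients tending to $0$, vectors $y_k$, and numbers $0<s_k\to0$, $r_k\to\infty$. With $u_k=Q_k(0)$ and $v_k=(A+\nabla Q_k(0))^*y_k$, they will satisfy
$$\begin{gathered}y_k\in\hat\partial g(u_k),\qquad g(u_k)\to0,\qquad v_k\to\bar v,\\ g(Q_k(s_ke))<g(u_k)+s_k\langle v_k,e\rangle-r_ks_k^2.\end{gathered}\tag{15}$$

*Case 1: the qualification fails.* There are $u_k\to0$ and $y_k\in\hat\partial g(u_k)$ with $g(u_k)\to0$, $t_k:=|y_k|\to\infty$ and $A^*y_k/t_k\to0$. Put $s_k=t_k^{-1/2}$, $v_k=\bar v+t_k^{-1/4}e$ and
$$Q_k(h)=u_k+\Big(\langle v_k-A^*y_k,h\rangle-\frac{\langle v_k,e\rangle}{s_k}\langle e,h\rangle^2\Big)\frac{y_k}{t_k^2}.$$
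The coefficients tend to $0$, and $(A+\nabla Q_k(0))^*y_k=v_k$. Also $Q_k(s_ke)=u_k$ and $s_k\langle v_k,e\rangle\ge t_k^{1/4}s_k^2$. So (15) holds with $r_k=t_k^{1/4}/2$.

*Case 2: prox-regularity fails for some $y\in\partial g(0)$ with $A^*y=\bar v$.* There are $u_k\to0$, $0\ne z_k\to0$ and $y_k\to y$, with $y_k\in\partial g(u_k)$ and $g(u_k)\to0$, such that
$$g(u_k+z_k)<g(u_k)+\langle y_k,z_k\rangle-k|z_k|^2.$$
The inequality is strict. Keeping $u_k+z_k$ fixed, we may therefore move $(u_k,y_k)$ slightly so that $y_k\in\hat\partial g(u_k)$. Put
$$\theta_k=\max\{|z_k|^{1/2},k^{-1/4}\},\qquad s_k=\frac{|z_k|}{\theta_k},\qquad Q_k(h)=u_k+\frac{\langle e,h\rangle}{s_k}z_k.$$
Then $s_k\to0$ and $\|\nabla Q_k\|=\theta_k\to0$. Moreover $Q_k(s_ke)=u_k+z_k$, $s_k\langle v_k,e\rangle=\langle y_k,z_k\rangle$ and $k|z_k|^2\ge k^{1/2}s_k^2$. So (15) holds with $r_k=k^{1/2}$.

*Construction of $F$.* The closed balls with centers $a_j=4^{-j}e$ and radii $4^{-j}/2$ are disjoint and miss $0$. Let $\chi_j$ be a $\mathcal C^\infty$ function supported in the $j$th ball and equal to $1$ near $a_j$. Choose increasing indices $k_j$ such that $\chi_j(a_j+s_{k_j}e)=1$ and $\chi_jQ_{k_j}(\cdot-a_j)$ has $\mathcal C^j$ norm at most $2^{-j}$. Define
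$$F(x)=Ax+\sum_{j\ge1}\chi_j(x)\,Q_{k_j}(x-a_j).$$
The series converges in every $\mathcal C^l$ norm, and each term vanishes near $0$. Thus $F$ is $\mathcal C^\infty$ and agrees with $x\mapsto Ax$ to infinite order at $0$.

Since $Ae=0$, we have $F(a_j)=u_{k_j}$, $F(a_j+s_{k_j}e)=Q_{k_j}(s_{k_j}e)$ and $\nabla F(a_j)^*y_{k_j}=v_{k_j}$. Regular subgradients pull back under smooth mappings, so $v_{k_j}\in\hat\partial f(a_j)$ for $f=g\circ F$. Hence $\bar v\in\partial f(0)$. By (15), Definition 1.1 fails, for any $\epsilon$ and $r$, at $x=a_j$ and $x'=a_j+s_{k_j}e$ when $j$ is large. □

The assumption on $\ker A$ is needed. If $g=\delta_{\{0\}}$ on $\mathbb R^2$ and $Ax=(x,0)$ for $x\in\mathbb R$, then (a) fails. Yet $\bar x$ is isolated in $F^{-1}(0)$ for every admissible $F$, so (b) holds.

## References

[1] S. Adly, F. Nacry, L. Thibault: Prox-regularity approach to generalized equations and image projection, ESAIM Control Optim. Calc. Var. 24 (2018) 677–708.

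[2] R. Andreani, G. Haeser, A. Ramos, P. J. S. Silva: A second-order sequential optimality condition associated to the convergence of optimization algorithms, IMA J. Numer. Anal. 37 (2017) 1902–1929.

[3] V. Bangert: Sets with positive reach, Arch. Math. 38 (1982) 54–57.

[4] M. Benko, R. T. Rockafellar: Variational sufficiency and solution stability in optimization, arXiv:2602.18796 (2026).

[5] H. Federer: Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418–491.

[6] H. Gfrerer: First order and second order characterizations of metric subregularity and calmness of constraint set mappings, SIAM J. Optim. 21 (2011) 1439–1474.

[7] W. Hare, C. Planiden: Parametrically prox-regular functions, J. Convex Analysis 21 (2014) 901–923.

[8] G. Katriel: Mountain pass theorems and global homeomorphism theorems, Ann. Inst. H. Poincaré Anal. Non Linéaire 11 (1994) 189–209.

[9] E. J. McShane: The Lagrange multiplier rule, Amer. Math. Monthly 80 (1973) 922–925.

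[10] P. Mehlitz: Asymptotic stationarity and regularity for nonsmooth optimization problems, J. Nonsmooth Anal. Optim. 1 (2020) 6575.

[11] A. Mohammadi, B. S. Mordukhovich, M. E. Sarabi: Variational analysis of composite models with applications to continuous optimization, Math. Oper. Res. 47 (2022) 397–426; see Prop. 7.1 of arXiv:1905.08837.

[12] F. Nacry, V. A. T. Nguyen, J. Venel: Metric subregularity and ω(·)-normal regularity properties, J. Optim. Theory Appl. 203 (2024) 1439–1470.

[13] V. T. Phat, R. T. Rockafellar: Convexity characterizations of functions and sets via variational modulus of convexity, arXiv:2611.39392 (2026).

[14] R. A. Poliquin: Integration of subdifferentials of nonconvex functions, Nonlinear Anal. 17 (1991) 385–398.

[15] R. A. Poliquin, R. T. Rockafellar: A calculus of prox-regularity, J. Convex Analysis 17 (2010) 203–210.

[16] R. A. Poliquin, R. T. Rockafellar, L. Thibault: Local differentiability of distance functions, Trans. Amer. Math. Soc. 352 (2000) 5231–5249.

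[17] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[18] J.-P. Vial: Strong and weak convexity of sets and functions, Math. Oper. Res. 8 (1983) 231–259.
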